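# Anchored E-Watermarking with Arbitrary Anchors and Optimized Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In anchored e-watermarking, the detector knows only that the next-token distribution lies within $\ell_1$ distance $\delta$ of an anchor $p$. Huang, Xu, Ramchandran, Jiao and Jordan (2026) found the best worst-case log-growth rate $J^*$ under two restrictions: the seed has law $p$, and every token has anchor probability above $\delta$. We remove both. For every anchor and radius, we give an explicit e-value whose rate is within $2\delta$ of the optimum over all seeds, whatever the vocabulary size. The gap also vanishes as the largest anchor probability tends to zero. The new rate strictly exceeds $J^*$ whenever the earlier theorem applies, and the cost of robustness drops from order $\delta\log(1/\delta)$ to order $\delta$. We characterize the optimum by a finite minimax formula and solve it for binary and uniform anchors. Finally, we show that this optimum determines the asymptotic expected detection time among all online distortion-free watermarks and all sequential tests.

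## 1 Introduction

Text written by large language models is hard to recognize from its content alone. Statistical watermarking makes it recognizable by sampling tokens jointly with secret seeds, so that anyone holding the seeds can test for dependence (Aaronson, 2022; Kirchenbauer et al., 2023).

Huang et al. (2026) studied this problem when the generator and detector share an anchor distribution $p$ on $n$ tokens, and the target distribution is within $\ell_1$ distance $\delta$ of $p$. Their detector multiplies e-values and may stop at any time. Write $\varepsilon=\delta/2$. Their main theorem identifies the optimal worst-case growth of log-evidence as
$$
J^*=H(p)+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{\varepsilon}{n-1},\tag{1}
$$
with expected detection time asymptotic to $\log(1/\alpha)/J^*$ at level $\alpha$.

Two restrictions limit this result. First, it assumes $\min_v p_v>\delta$. This forces $\delta<1/n$ and excludes the long tails of language models. Second, it fixes the seed law to be $p$, and its converse covers only products of one fixed e-value. Hence it leaves the following question open:

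> *How fast can a distortion-free watermark be detected when the anchor is arbitrary and both the seed and the test can be designed freely?*

Let $C$ be the optimal worst-case log-growth rate over all seed laws and e-values.

**Theorem 1.1** (Informal version of Theorems 4.1, 4.3 and 4.4). *For any anchor $p$ and radius $\delta=2\varepsilon$, let $\eta$ solve $\sum_v\min(p_v,\varepsilon)\min(1,\eta/p_v)=\varepsilon$, and put*
$$
\Psi=\sum_v p_v\log\frac1{\max(p_v,\eta)}+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\eta .\tag{2}
$$
*An explicit scheme attains rate $\Psi$, and $\Psi\le C\le\Psi+2\delta$. For fixed $\delta$, $C-\Psi\to0$ as $\max_vp_v\to0$. Whenever $\min_vp_v>\delta$, we have $\Psi>J^*$. The optimal expected detection time over all online distortion-free watermarks is asymptotic to $\log(1/\alpha)/C$.*

The generator in our scheme is ordinary speculative decoding. The detector is also given the acceptance coin, and it raises small anchor probabilities to a common level $\eta$. Most of the work lies in the converses, which must hold for every seed.

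### 1.1 Related works

**Statistical watermarking.** The anchored model is due to Huang et al. (2026), following the use of speculative decoding (Leviathan et al., 2023) for watermarking by Huang et al. (2025). The idea of making the acceptance coin pseudorandom and using it in detection is due to W. He et al. (2026), who study the trade-off between watermark strength and sampling efficiency.

Other optimality results concern different criteria. Li et al. (2024) optimize scores for given watermarks. Tsur et al. (2025) optimize couplings for one-token detection under a min-entropy constraint. H. He et al. (2026) find that optimizing the common randomness does not lower the best Type II error for a given text distribution. In our setting the target is unknown to the detector, and the seed law matters.

**E-values and information theory.** Worst-case growth optimality comes from Grünwald et al. (2024). Su et al. (2026) build e-processes from pivotal statistics. They also pose the joint optimization of scheme and e-value and bound it by the entropy of the target. For a uniform anchor and small $\delta$, that bound misses the entire first-order cost of robustness.

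Gilani et al. (2026) express the multi-bit capacity of watermarking, for i.i.d. targets with a known prior, as a maximal mutual information. Our formula (6) is its worst-case counterpart and uses the strategies of Shannon (1958). Evaluating it requires lower bounds on the entropy of a token given its seed. This is the excess functional information problem of Li and El Gamal (2018). Their token-by-token bound gives only about half of the required entropy for large uniform anchors, so we prove bounds that treat the tokens jointly. The level $\eta$ is a capped version of the water level in the Hamming rate-distortion function of Erokhin (1958).

## 2 Preliminaries

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, $I$ for mutual information and $D$ for relative entropy. The vocabulary is $\mathcal V=\{1,\dots,n\}$, and $\mathbf e_v$ is the point mass at $v$.

### 2.1 Statistical watermarking

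A seed $S$ has a law $\mu$, on a standard Borel space, that does not depend on the target $q$. The generator knows $q$ and draws $(V,S)$ from a coupling of $q$ and $\mu$. We write $\Pi(q,\mu)$ for the set of these couplings. The requirement $V\sim q$ is called *distortion-freeness*. Under the null hypothesis, the text is independent of the seeds.

### 2.2 Sequential hypothesis testing and e-values

An e-value is a nonnegative statistic with null mean at most one. If each factor of a running product is an e-value conditionally on the past, the product is a nonnegative supermartingale started at one. Ville's inequality says that such a process ever reaches $1/\alpha$ with probability at most $\alpha$.

## 3 Problem Formulation

**Anchor and target.** The anchor $p$ is any distribution on $\mathcal V$ other than a point mass. Zero entries are allowed. Its extreme entries are $p_{\min}$ and $p_{\max}$. For $\delta=2\varepsilon\in(0,2)$, the target belongs to the polytope
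$$
\mathcal Q=\{q\in\Delta(\mathcal V):\|q-p\|_1\le\delta\}.
$$

**Seed and e-value.** A *design* is a seed law $\mu$ together with a measurable function $e(v,s)\ge0$. It is *valid* if $\mathbb E_{q\otimes\mu}\,e\le1$ for all $q\in\mathcal Q$. It is *universally valid* if $\mathbb E_\mu e(v,S)\le1$ for every token $v$. Our converses assume only validity. Our constructions are universally valid, so their Type I guarantee needs no assumption on the distribution of human text.

### 3.1 Robust log-optimality

**Problem 3.1.** Determine
$$
C=\sup_{(\mu,e)\text{ valid}}\ \inf_{q\in\mathcal Q}\ \sup_{w\in\Pi(q,\mu)}\mathbb E_w\log e(V,S).
$$

Let $J_{\rm anc}\le C$ be the same quantity with $\mu=p$ imposed. The theorem of Huang et al. (2026) states that $J_{\rm anc}=J^*$ when $p_{\min}>\delta$.

### 3.2 Stopping time

An *online watermark* has a random key $\mathsf K$ with any law. At time $t$, the generator receives $q^t\in\mathcal Q$ and emits $V_t$ using the key, private randomness and $q^1,\dots,q^t$. We require that, for every fixed target sequence, the tokens are independent with laws $q^1,q^2,\dots$ after averaging over the key.

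A *level-$\alpha$ detector* is a stopping time $\tau$ for $\mathcal F_t=\sigma(\mathsf K,V_1,\dots,V_t)$. It must satisfy $\mathbb P(\tau<\infty)\le\alpha$ whenever the tokens are i.i.d. from a member of $\mathcal Q$ and independent of the key.

We say that the protocol has *fresh seeds* if three conditions hold:

- The key is a sequence $(S_t)$ of independent seeds.
- The event $\{\tau\le t\}$ depends only on the first $t$ seeds and tokens.
- $V_t$ has law $q^t$ conditionally on $q^t$ and all earlier targets, seeds and tokens.

This class contains the protocol of Huang et al. (2026), as well as its variants with history-dependent e-values.

**Problem 3.2.** Determine the least worst-case value of $\mathbb E\tau$ as $\alpha\to0$. The targets are chosen by a possibly randomized adversary who sees the past tokens but not the key.

## 4 Theoretical Results

### 4.1 Optimal log-growth rate

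Put $f_v=\min(p_v,\varepsilon)$, which bounds the mass that a target can remove from token $v$. Define $\eta\in(0,p_{\max})$ by
$$
\sum_vf_v\theta_v=\varepsilon,\qquad\theta_v=\frac{\eta}{\max(p_v,\eta)}.\tag{3}
$$
As $\eta$ runs from $0$ to $p_{\max}$, the sum increases continuously and strictly from $0$ to $\sum_vf_v>\varepsilon$. So $\eta$ exists and is unique.

Our seed is $S=(B,U)$, where $B\sim p$ and $U\sim\mathrm{Unif}[0,1]$ are independent. The generator outputs $B$ if $Up_B\le q_B$. Otherwise it samples from the normalized residual $(q-p)_+$. The detector uses
$$
e^\circ\big(v,(b,u)\big)=\frac{(1-\varepsilon)\,\mathbf 1\{v=b\}+\eta\,\mathbf 1\{(1-u)p_b\le\varepsilon\}}{\max(p_b,\eta)}.\tag{4}
$$
When $(1-u)p_b>\varepsilon$, no target in $\mathcal Q$ rejects the draft $b$. The detector therefore stakes nothing on a mismatch in that case.

**Theorem 4.1** (Log-growth rate). *For every anchor and every $\delta\in(0,2)$, the design (4) is universally valid. The generator above is distortion-free and gives $\mathbb E\log e^\circ\ge\Psi$ for all $q\in\mathcal Q$, with $\Psi$ as in (2). Moreover,*
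$$
0\le C-\Psi\le\min\left\{2\delta,\ \frac{4\sqrt{\varepsilon p_{\max}}}{1-\varepsilon}\Big(1+\log\frac1{p_{\max}}\Big)\right\}.\tag{5}
$$

**Corollary 4.2** (Relationship to Huang et al., 2026).

*(a) Suppose $p_{\min}>\delta$. Then $1/\eta=\sum_vp_v^{-1}$, and*
$$
\Psi-J^*=\varepsilon\log\frac{(n-1)\eta}{\varepsilon}\ \ge\ \varepsilon\log\frac{p_{\min}}{\delta}\ >\ 0,
\qquad
-4\le\frac{H(p)-C}{\varepsilon}-\log\sum_v\frac1{p_v}\le1 .
$$

*(b) For any anchor, let $n_\varepsilon$ be the number of tokens with $p_v>\varepsilon$. Then*
$$
\Psi-\log(1+n_\varepsilon\eta)\le J_{\rm anc}\le C.
$$

By (a), the rate $J^*$ can be improved in every case covered by the earlier theorem. For a fixed anchor, the loss $H(p)-C$ is $O(\delta)$, whereas $H(p)-J^*\sim\varepsilon\log(1/\varepsilon)$ as $\delta\to0$.

Part (b) concerns the original problem with seed law $p$, without any lower bound on $p_{\min}$. When $p_{\max}\le\varepsilon$, it shows that (5) also holds with $J_{\rm anc}$ in place of $C$. Thus the seed law $p$ is asymptotically optimal when all anchor probabilities are much smaller than $\delta$.

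We next give exact values. Let $q_1,\dots,q_r$ be the vertices of $\mathcal Q$. Let $\Gamma$ be the set of laws of vectors $S=(S_1,\dots,S_r)$ with $S_i\sim q_i$ for each $i$. For a distribution $\lambda$ on $\{1,\dots,r\}$, set
$$
\mathcal I(\lambda)=\max_{\mu\in\Gamma}I(S_\Xi;S),\qquad S\sim\mu\text{ and }\Xi\sim\lambda\text{ independent}.
$$

**Theorem 4.3** (Exact rates).

*(a) For every anchor and radius,*
$$
C=\min_\lambda\mathcal I(\lambda).\tag{6}
$$
*A universally valid design with finitely many seeds attains $C$. Also, $C>0$ if and only if $\varepsilon<1-p_{\max}$.*

*(b) If $n=2$ and $\varepsilon<p_{\min}$, then*
$$
C=(1-\delta)\,h\!\left(\frac{p_1-\varepsilon}{1-\delta}\right).
$$

*(c) If $p$ is uniform, $n\ge3$ and $\delta\le2/n$, then*
$$
C=\log n-\frac{n\delta}{2}\,h\!\left(\frac{2n-3}{n(n-1)}\right).
$$

In case (c), $C-\Psi=(2\log2-1+o(1))\,\varepsilon$ as $n\to\infty$. Hence the first bound in (5) has the right order in $\delta$.

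### 4.2 Sample efficiency

**Theorem 4.4** (Expected stopping time). *Suppose $C>0$, and let $\lambda^*$ attain (6). There are constants $c_1,c_2$, depending only on $p$ and $\delta$, such that the following hold for all $\alpha\in(0,1)$.*

- ***Lower bound (converse).*** *Draw the targets i.i.d. from the vertices according to $\lambda^*$. Every online watermark with a level-$\alpha$ detector satisfies*
$$
\mathbb E\tau\ge\frac{\log(1/\alpha)}{C}-c_1\sqrt{\log(1/\alpha)}.
$$
*With fresh seeds, $\mathbb E\tau\ge\log(1/\alpha)/C$.*

- ***Upper bound (achievability).*** *There is a level-$\alpha$ protocol with fresh seeds such that*
$$
\mathbb E\tau\le\frac{\log(1/\alpha)}{C}+c_2
$$
*against every adversary, even one who sees past seeds. If $\Psi>0$, the design (4) satisfies the same bound with $\Psi$ in place of $C$.*

## 5 Numerical Illustration

The table evaluates the formulas above, in nats. Its first three rows use the parameters of the stopping-time simulations of Huang et al. (2026). The last column is $1-J^*/C$, the fraction of tokens saved as $\alpha\to0$.

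| Anchor | $\delta$ | $J^*$ | $\Psi$ | $C$ | Saving |
|---|---|---|---|---|---|
| $(0.2,0.8)$ | 0.1 | 0.302 | 0.360 | 0.406 | 26% |
| $(0.5,0.5)$ | 0.1 | 0.495 | 0.575 | 0.624 | 21% |
| $(0.75,0.25)$ | 0.1 | 0.364 | 0.430 | 0.477 | 24% |
| $(1/3,1/3,1/3)$ | 0.3 | 0.572 | 0.631 | 0.787 | 27% |

Outside the range $p_{\min}>\delta$, the difference can be larger. Let $p$ be uniform on $8$ out of $2^{17}$ tokens, with $\delta=0.3$. Then expression (1) is about $-0.11$, while $\Psi\approx1.34$.

## 6 Discussions

The value $C$ is the limit for generators that learn each target only when they must sample from it. A generator that can look ahead at future targets is not covered by our converse.

For general anchors, (6) is exact but has exponential size. The closed form $\Psi$ carries an additive guarantee, which says little when $C$ is itself of order $\delta$. Whether $C$ can be computed exactly in polynomial time remains open.

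We have not studied edited text or run language-model experiments. The e-value (4) can vanish after an edit, or when the target leaves $\mathcal Q$. Replacing it by $(1-\gamma)e^\circ+\gamma$ prevents this and costs at most $-\log(1-\gamma)$ in rate.

## References

- S. Aaronson (2022). My AI safety lecture for UT Effective Altruism. Blog post.
- V. Erokhin (1958). ε-entropy of a discrete random variable. *Theory of Probability and Its Applications* 3.
- A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, F. P. Calmon (2026). ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.
- P. Grünwald, R. de Heide, W. Koolen (2024). Safe testing. *Journal of the Royal Statistical Society B* 86.
- H. He, Y. Liu, Z. Shen, Z. Wang, Y. Mao, Y. Bu (2026). Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
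- W. He, X. Li, L. Shen, W. Su, Q. Long (2026). Improving the trade-off between watermark strength and speculative sampling efficiency for language models. arXiv:2602.01428.
- B. Huang et al. (2025). Watermarking using semantic-aware speculative sampling: From theory to practice.
- B. Huang, E. Xu, K. Ramchandran, J. Jiao, M. I. Jordan (2026). Towards anytime-valid statistical watermarking. arXiv:2602.17608.
- J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, T. Goldstein (2023). A watermark for large language models. *ICML*.
- Y. Leviathan, M. Kalman, Y. Matias (2023). Fast inference from transformers via speculative decoding. *ICML*.
- C. T. Li, A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64.
- X. Li, F. Ruan, H. Wang, Q. Long, W. J. Su (2024). A statistical framework of watermarks for large language models: Pivot, detection efficiency and optimal rules. arXiv:2404.01245.
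- C. E. Shannon (1958). Channels with side information at the transmitter. *IBM Journal of Research and Development* 2.
- W. Su, R. Wang, Z. Zhao (2026). Online LLM watermark detection via e-processes. arXiv:2602.14286.
- D. Tsur, C. X. Long, C. M. Verdun, H. Hsu, H. Permuter, F. P. Calmon (2025). Optimized couplings for watermarking large language models. arXiv:2505.08878.

---

**Notation for the appendices.** A *state* $\Xi$ is a random variable with finitely many values. Let $Q=Q(\Xi)$ be a distribution on $\mathcal V$. A pair $(S,V)$ is *admissible for $Q$* if $S$ is independent of $\Xi$ and $\mathbb P(V=v\mid\Xi)=Q_v$ for all $v$. Conditioning on such an $S$ leaves the law of the state unchanged. By Lemma D.1, if $Q$ takes values in $\mathcal Q$, any upper bound on $I(V;S)$ over admissible pairs is an upper bound on $C$.

## A Proof of Theorem 4.1 and Corollary 4.2

**Step 1: achievability.** Let $F=\{(1-U)p_B\le\varepsilon\}$, so that $\mathbb P(B=b,F)=f_b$. For every token $v$, (3) gives
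$$
\mathbb E\,e^\circ(v,S)=(1-\varepsilon)\frac{p_v}{\max(p_v,\eta)}+\sum_bf_b\theta_b\le1 .
$$
The generator outputs $v$ with probability $\min(p_v,q_v)+(q_v-p_v)_+=q_v$.

Let $R=\{Up_B>q_B\}$ be the rejection event. On $R$ we have $(1-U)p_B<p_B-q_B\le\varepsilon$, so $R\subseteq F$. Also $\mathbb P(R)\le\varepsilon<\mathbb P(F)$. Since $U$ is atomless, there is an event $G$ with $R\subseteq G\subseteq F$ and $\mathbb P(G)=\varepsilon$.

The numerator of (4) is at least $\eta$ on $G$ and at least $1-\varepsilon$ off $G$. Hence $\mathbb E\log e^\circ\ge\Psi$, and so $C\ge\Psi$.

**Step 2: an identity.** Define
$$
d_v=f_v\theta_v,\qquad\pi_v=\frac{p_v-d_v}{1-\varepsilon},\qquad\mathcal H=\{v:p_v>\eta\}.
$$
The $d_v$ sum to $\varepsilon$ and at least two of them are positive, so each is below $\varepsilon$. For $v\notin\mathcal H$ we have $\theta_v=1$, hence $f_v=d_v<\varepsilon$, hence $d_v=p_v$. For $v\in\mathcal H$ we have $d_v<p_v$. Thus $\pi$ is a distribution with support $\mathcal H$.

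Writing $\varepsilon\log\eta=\sum_vd_v\log\eta$ in (2) gives
$$
\Psi=(1-\varepsilon)\log(1-\varepsilon)+\sum_{v\in\mathcal H}(p_v-d_v)\log\frac1{p_v}+\sum_vd_v\log\theta_v .
$$
Equivalently,
$$
\Psi=(1-\varepsilon)H(\pi)-\sum_vd_v\log\frac1{\theta_v}-\sum_{v\in\mathcal H}(p_v-d_v)\log\frac{p_v}{p_v-d_v}.\tag{7}
$$
Since $\log(1+x)\le x$, the last sum is at most $\sum_vd_v=\varepsilon$.

**Step 3: the bound $C\le\Psi+2\delta$.** The vector $\theta$ lies in the polytope $\{x\in[0,1]^n:\sum_vf_vx_v=\varepsilon\}$. Each vertex of this polytope has at most one coordinate outside $\{0,1\}$. Let $X$ be a random vertex with mean $\theta$, and let $A\sim\pi$ be independent of $X$. Take $\Xi=(X,A)$ and
$$
Q_v=p_v-f_vX_v+\varepsilon\mathbf 1\{A=v\}.
$$
Then $Q\in\mathcal Q$ and $\mathbb EQ=\pi$.

Put $Y_v=\mathbf 1\{A=v\}/\pi_v$, with $Y_v=1$ if $\pi_v=0$, and put $Y'_v=X_v/\theta_v$. These variables have mean one, and $Q_v=p_v+\varepsilon\pi_vY_v-d_vY'_v$. With $c=\sqrt2-1$, define
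$$
\psi_v=\log(1+cY_v)-\log(1+cY'_v).
$$
Then $\exp(\psi_w-\psi_v)\le(1+cY_w)(1+cY'_v)$. The right side is at least $1$ and has mean $(1+c)^2=2$. So Lemma A.1 applies.

For any $Y\ge0$ with mean one, the bound $1+cY\ge cY$ and Jensen's inequality give
$$
\operatorname{Cov}\big(Y,\log(1+cY)\big)\ge\mathbb E[Y\log Y]+\log c-\log(1+c)=\mathbb E[Y\log Y]-\log(2+\sqrt2).
$$
The cross covariances vanish because $A$ and $X$ are independent. Hence every admissible pair satisfies
$$
H(V\mid S)\ge\varepsilon H(\pi)+\sum_vd_v\log\frac1{\theta_v}+\mathbb E\sum_vf_vX_v\log X_v-2\varepsilon\log(2+\sqrt2).
$$
The sum inside the expectation has at most one nonzero term. That term is at least $-0.37\varepsilon$, since $f_v\le\varepsilon$ and $x\log x\ge-0.37$. Using $H(V)=H(\pi)$ and (7),
$$
I(V;S)\le\Psi+\big(1+0.37+2\log(2+\sqrt2)\big)\varepsilon\le\Psi+4\varepsilon .
$$
Lemma D.1 gives $C\le\Psi+2\delta$.

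**Step 4: the second bound in (5).** Put $\Lambda=1+\log(1/p_{\max})$ and $\omega=\Lambda\sqrt{\varepsilon p_{\max}}$. If $\omega\ge\varepsilon$, Step 3 suffices. So assume $\omega<\varepsilon$. Then
$$
p_{\max}\Lambda^2=\omega^2/\varepsilon<\omega<\varepsilon.\tag{8}
$$
In particular $f=p$, and (7) becomes
$$
\Psi=(1-\varepsilon)H(\pi)-\sum_{v\in\mathcal H}p_vh(\theta_v).\tag{9}
$$
Also $|\mathcal H|\le1/\eta$. Since $\theta_v\ge\eta/p_{\max}$, equation (3) gives $\eta\le\varepsilon p_{\max}$.

Now let the state consist of independent variables $X_v\sim\mathrm{Bernoulli}(\theta_v)$ and $A\sim\pi$. Set
$$
Z=\sum_vp_vX_v,\qquad\hat Q_v=p_v(1-X_v)+Z\,\mathbf 1\{A=v\}.
$$
Then $\mathbb EZ=\varepsilon$, $\operatorname{Var}Z\le\sum_vp_v^2\theta_v\le\eta$ and $\mathbb E\hat Q=\pi$. The distribution $\hat Q$ is supported in $\mathcal H$, but it may lie outside $\mathcal Q$.

If $Z\le\varepsilon$, put $Q=\hat Q$. Otherwise, obtain $Q$ by moving mass $Z-\varepsilon$ from $A$ back to the tokens $v\in\mathcal H$ with $X_v=1$, giving each at most $p_v$. This is possible because $\sum_{v\notin\mathcal H}p_v\le\varepsilon$. In both cases $Q\in\mathcal Q$, $Q$ is supported in $\mathcal H$, and $\frac12\|Q-\hat Q\|_1\le(Z-\varepsilon)_+$.

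Let $(S,V)$ be admissible for $Q$. Draw $\hat V$ given $(V,\Xi)$ from a maximal coupling of $Q$ and $\hat Q$. Then $(S,\hat V)$ is admissible for $\hat Q$, and
$$
\gamma:=\mathbb P(V\ne\hat V)\le\mathbb E(Z-\varepsilon)_+\le\sqrt\eta/2 .
$$
Fano's inequality and Lemma D.3 with $y=\sqrt\eta$ give
$$
H(V\mid\hat V)\le h(\gamma)+\gamma\log\frac1\eta\le\frac32\sqrt\eta\Big(1+\log\frac1{\sqrt\eta}\Big)\le\frac32\omega.\tag{10}
$$
The last step uses that $x(1+\log(1/x))$ increases on $(0,1]$, that $\eta\le\varepsilon p_{\max}$, and that $\sqrt{\varepsilon p_{\max}}\ge p_{\max}$.

Next draw a label $T\in\{0,1\}$ given $(\hat V,\Xi)$ so that
$$
\mathbb P(\hat V=v,T=0\mid\Xi)=p_v(1-X_v),\qquad\mathbb P(\hat V=v,T=1\mid\Xi)=Z\,\mathbf 1\{A=v\}.
$$
Apply Lemma A.2 to $(\hat V,T)$ conditionally on $S$, and average. This gives
$$
H(\hat V\mid S)\ge\sum_{v\in\mathcal H}p_vh(\theta_v)+\varepsilon H(\pi)-\frac{p_{\max}\Lambda^2}{1-\varepsilon}.
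$$
Since $\hat V\sim\pi$, (8), (9) and (10) yield
$$
I(V;S)\le I(\hat V;S)+H(V\mid\hat V)\le\Psi+\frac{\omega}{1-\varepsilon}+\frac32\omega\le\Psi+\frac{4\omega}{1-\varepsilon}.
$$
Lemma D.1 completes the proof of Theorem 4.1. ∎

**Proof of Corollary 4.2.** (a) Here $f_v=\varepsilon$ for all $v$, so $\eta=(\sum_vp_v^{-1})^{-1}<p_{\min}$ solves (3). Therefore
$$
\Psi=H(p)+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\eta.
$$
The first claim follows from $(n-1)\eta\ge(n-1)p_{\min}/n\ge p_{\min}/2$. The second follows from (5) and $0\le-(1-\varepsilon)\log(1-\varepsilon)\le\varepsilon$.

(b) Use the seed $B\sim p$ alone, with
$$
e'(v,b)=\frac{(1-\varepsilon)\mathbf 1\{v=b\}+\eta}{(1+n_\varepsilon\eta)\max(p_b,\eta)}.
$$
Since $\sum_bp_b\theta_b\le\varepsilon+n_\varepsilon\eta$, this design is universally valid. Also $e'\ge e^\circ/(1+n_\varepsilon\eta)$, so Step 1 gives the claim. ∎

### A.1 Supporting lemmas

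**Lemma A.1** (Covariance bound). *Let $(S,V)$ be admissible for $Q$. Let $\psi_v$ be real functions of the state such that $\mathbb E(\exp(\psi_w-\psi_v)-1)_+\le1$ for all $v\ne w$. Then*
$$
H(V\mid S)\ge\sum_v\operatorname{Cov}(Q_v,\psi_v).
$$

*Proof.* Condition on $S=s$. Write $\mathbb E_s$ for the conditional expectation and $\rho$ for the conditional law of $V$. Fix $v\ne w$ with $\rho_w>0$, and put $W=(\exp(\psi_w-\psi_v)-1)_+$. Then $\mathbb E_sW\le1$, so Jensen's inequality gives
$$
\mathbb E_s\big[(\psi_w-\psi_v)\mathbf 1\{V=w\}\big]\le\rho_w\log\big(1+\mathbb E_s[W\mid V=w]\big)\le\rho_w\log(1+1/\rho_w).
$$
Multiply by $\rho_v$ and sum over all pairs $v\ne w$. On the left we may add the terms with $v=w$, which vanish. Hence
$$
\mathbb E_s\psi_V-\sum_v\rho_v\mathbb E\psi_v\le\sum_w\rho_w(1-\rho_w)\log(1+1/\rho_w).
$$
For $x\in(0,1]$ we have $(1-x)\log(1+x)\le x(1-x)\le x\log(1/x)$. Thus $(1-x)\log(1+1/x)\le\log(1/x)$, and the right side is at most $H(\rho)$.

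Finally, average over $s$, using $\mathbb E\psi_V=\sum_v\mathbb E[Q_v\psi_v]$ and $\mathbb E\rho_v=\mathbb EQ_v$. ∎

**Lemma A.2** (Ordered search). *In the setting of Step 4, give each $v\in\mathcal H$ two options:*

- *$(v,0)$ is available when $X_v=0$, and has reward $g(v,0)=h(\theta_v)/(1-\theta_v)$.*
- *$(v,1)$ is available when $A=v$, and has reward $g(v,1)=\log(1/\pi_v)$.*

*Every randomized choice $O=(V,T)$ of an available option satisfies*
$$
H(V)\ge\mathbb Eg(O)-\frac{p_{\max}\Lambda^2}{1-\varepsilon}.
$$

*Proof.* Apply Lemma D.2, giving unavailable options reward $-\infty$. We may then assume that the rule scans a fixed list of all options and takes the first available one. Put $a_v=1-\theta_v$ and $\zeta=p_{\max}/(1-\varepsilon)$, so that $\pi_v\le\zeta a_v$.

For an option $o$, let $\Theta_o$ be the product of $\theta_u$ over the options $(u,0)$ listed before $o$. By independence,
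$$
\mathbb P(O=(v,0))\le\Theta_{(v,0)}a_v,\qquad\mathbb P(O=(v,1))\le\Theta_{(v,1)}\pi_v .
$$
The event that the scan reaches $(u,0)$ is independent of $X_u$. So the scan goes past $(u,0)$ with probability $(\theta_u/a_u)\mathbb P(O=(u,0))$, and
$$
\mathbb E\log\frac1{\Theta_O}=\sum_u\mathbb P(O=(u,0))\frac{\theta_u}{a_u}\log\frac1{\theta_u}.
$$
Since $g(u,0)=\log(1/a_u)+(\theta_u/a_u)\log(1/\theta_u)$, the last two displays give $H(O)\ge\mathbb Eg(O)$.

It remains to bound $H(O)-H(V)=H(T\mid V)$. Order $\mathcal H$ as the options $(v,0)$ are ordered. Let $L$ be the shortest initial segment with $\sum_{v\in L}a_v\ge\Lambda-1$, or $L=\mathcal H$ if there is none. In both cases $\sum_{v\in L}a_v\le\Lambda$, so
$$
\mathbb P(T=1,V\in L)\le\pi(L)\le\zeta\Lambda.
$$
The event $\{T=0,V\notin L\}$ is empty if $L=\mathcal H$. Otherwise its probability is at most $\prod_{v\in L}(1-a_v)\le p_{\max}$.

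Thus $T$ differs from $\mathbf 1\{V\notin L\}$ with some probability $\xi\le p_{\max}+\zeta\Lambda$. By Lemma D.3 with $y=p_{\max}$,
$$
H(T\mid V)\le h(\xi)\le(p_{\max}+\zeta\Lambda)(\Lambda-1)+p_{\max}\le\zeta\Lambda^2 .\qquad∎
$$

## B Proof of Theorem 4.3

For $s\in\prod_i\operatorname{supp}q_i$, put $\rho_s=\sum_i\lambda_i\mathbf e_{s_i}$. Put $m=\sum_i\lambda_iq_i$. Then
$$
\mathcal I(\lambda)=\max_{\mu\in\Gamma}\sum_s\mu(s)D(\rho_s\|m).\tag{11}
$$

**Part (a).** Let $\Xi\sim\lambda$, and let $(S,V)$ be admissible for $q_\Xi$. Applying Lemma B.1 conditionally on $S$ and averaging gives $I(V;S)\le\mathcal I(\lambda)$. By Lemma D.1, $C\le\mathcal I(\lambda)$ for every $\lambda$.

For the other direction, consider pairs $(\mu,y)$ with $\mu\in\Gamma$, $y\ge0$ and $\sum_sy(v,s)\le1$ for all $v$. They form a compact convex set. On it the functions
$$
G_i(\mu,y)=\sum_{s:\mu(s)>0}\mu(s)\log\frac{y(s_i,s)}{\mu(s)}
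$$
are concave and upper semicontinuous. So $\min_iG_i$ attains a maximum $C'$. Taking $y(v,s)=\mu(s)$ shows that $C'\ge0$.

At a maximizer, $e=y/\mu$ is universally valid. For a target $q=\sum_i\beta_iq_i$, the generator draws $i\sim\beta$ independently of the seed and outputs $S_i$. Its growth is $\sum_i\beta_iG_i\ge C'$. Hence $C\ge C'$.

The set of $x\in\mathbb R^r$ with $x\le G(\mu,y)$ for some $(\mu,y)$ is nonempty and convex. It misses the open orthant $\{x:\min_ix_i>C'\}$. Separation gives a probability vector $\lambda$ such that $\sum_i\lambda_iG_i\le C'$ whenever all $G_i$ are finite.

For $\mu\in\Gamma$ and $\gamma\in(0,1)$, choose
$$
y(v,s)=\mu(s)\big[(1-\gamma)\rho_s(v)/m_v+\gamma\big],
$$
with $0/0=0$. This choice is feasible, and it gives $\sum_s\mu(s)D(\rho_s\|m)+\log(1-\gamma)\le C'$. Letting $\gamma\to0$ yields $\mathcal I(\lambda)\le C'$. This proves (6) and shows that the design above attains $C$.

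If $\varepsilon\ge1-p_{\max}$, then $\mathcal Q$ contains a point mass, and Lemma D.1 gives $C=0$. Otherwise no $q_i$ is a point mass. Then $\rho_S$ is nonconstant under the product coupling, so $\mathcal I(\lambda)>0$ for every $\lambda$. Hence $C>0$.

**Part (b).** Use seeds $1,2,*$ with probabilities $p_1-\varepsilon$, $p_2-\varepsilon$ and $\delta$. On seed $v\in\{1,2\}$, output $v$. On seed $*$, output $v$ with probability $(q_v-p_v+\varepsilon)/\delta$.

Set $e(v,v)=(1-\delta)/(p_v-\varepsilon)$ and $e(v,*)=1$, with $e=0$ otherwise. This design is universally valid. Its growth is $(1-\delta)h(\beta)$ for every target, where $\beta=(p_1-\varepsilon)/(1-\delta)$.

Conversely, give weight $\beta$ to the vertex with first coordinate $p_1+\varepsilon$, and weight $1-\beta$ to the other vertex. Then $m_1=\beta$. Every coupling of the two vertices has $\mathbb P(S_1\ne S_2)\ge\delta$. Therefore
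$$
I(S_\Xi;S)=h(\beta)-\mathbb P(S_1\ne S_2)h(\beta)\le(1-\delta)h(\beta).
$$

**Part (c).** Put $N=n(n-1)$ and $t=(2n-3)/N$. For $q\in\mathcal Q$, the positive and negative parts of $q-p$ have equal mass, at most $\varepsilon$. So $q$ is a convex combination of the points $q_{ab}=p+\varepsilon(\mathbf e_a-\mathbf e_b)$ with $a\ne b$. It suffices to construct a generator for these points, since couplings can be mixed.

Use a seed $v$ of mass $1/n-\varepsilon$ for each token. Use also a seed $(i,j)$ of mass $\varepsilon/(n-1)$ for each ordered pair $i\ne j$. Define
$$
e(v,v)=n,\qquad e(i,(i,j))=n(1-t),\qquad e(j,(i,j))=nt,
$$
with $e=0$ otherwise. For each token, the mean of $e$ is $(1-n\varepsilon)+n\varepsilon(1-t)+n\varepsilon t=1$.

For target $q_{ab}$, output $v$ on seed $v$. On seed $(i,j)$, output $j$ if $i=b$ or $j=a$, and output $i$ otherwise. Token $a$ is produced by $2(n-1)$ pair seeds, token $b$ by none, and every other token by $n-1$. Hence the output has law $q_{ab}$.

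Exactly $2n-3$ of the $N$ pair seeds output their second entry. So the growth is $\log n-n\varepsilon h(t)$.

For the converse, let $(A,B)$ be uniform on ordered pairs of distinct tokens, and take $Q=q_{AB}$. Every admissible pair has $\mathbb P(V=A)=1/n+\varepsilon$ and $\mathbb P(V=B)=1/n-\varepsilon$. Applying Lemma B.2 conditionally on $S$ and averaging gives $H(V\mid S)\ge n\varepsilon h(t)$. Since $V$ is uniform, Lemma D.1 completes the proof. ∎

### B.1 Supporting lemmas

**Lemma B.1** (Dual potentials). *For every $\lambda$ there are real functions $\psi_i$ with $\mathbb E_{q_i}\psi_i=0$ and the following property. If $\Xi\sim\lambda$ and $V\in\operatorname{supp}q_\Xi$ almost surely, then*
$$
D(\operatorname{law}(V)\|m)\le\mathcal I(\lambda)+\mathbb E\psi_\Xi(V).
$$

*Proof.* Discard the indices with $\lambda_i=0$, which do not affect (11). Then (11) is a feasible, bounded linear program with finite coefficients. By duality, there are functions $\chi_i$ such that
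$$
D(\rho_s\|m)\le\sum_i\chi_i(s_i)\ \text{ for all }s,\qquad\sum_i\mathbb E_{q_i}\chi_i=\mathcal I(\lambda).
$$
Put $\psi_i=(\chi_i-\mathbb E_{q_i}\chi_i)/\lambda_i$.

Let $S'$ have independent coordinates with $S'_i\sim\operatorname{law}(V\mid\Xi=i)$. Then $\operatorname{law}(V)=\mathbb E\rho_{S'}$. By convexity,
$$
D(\operatorname{law}(V)\|m)\le\mathbb E\sum_i\chi_i(S'_i)=\mathcal I(\lambda)+\mathbb E\psi_\Xi(V).\qquad∎
$$

**Lemma B.2** (Sharp entropy inequality). *Let $n\ge3$, and let $N$, $t$ and $(A,B)$ be as in part (c). There are $\kappa_+,\kappa_->0$ with $\kappa_++\kappa_-=nh(t)$ such that every token $V$ jointly distributed with $(A,B)$ satisfies*
$$
H(V)\ge\kappa_+x+\kappa_-y,\qquad x=\mathbb P(V=A)-\tfrac1n,\quad y=\tfrac1n-\mathbb P(V=B).\tag{12}
$$

*Proof.* Put $u=t-1/n=(n-2)/N$, and define
$$
\kappa_+=\frac{h(t)-h(1/n)}{u},\qquad\kappa_-=nh(t)-\kappa_+.
$$
Since $1/n<t\le1/2$ and $h$ is concave,
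$$
0<\kappa_+\le h'(1/n)=\log(n-1).\tag{13}
$$
Also $\kappa_->0$, because $nh(t)\ge nh(1/n)\ge\log n$.

*Reduction to threshold rules.* By Lemma D.2, we may assume that $V$ maximizes
$$
c_v+\kappa_+\mathbf 1\{A=v\}-\kappa_-\mathbf 1\{B=v\}
$$
for a generic vector $c$, so that there are no ties. Relabel the tokens so that $c_1>\dots>c_n$. Define
$$
k=\max\{v:c_v+\kappa_+>c_1\},\qquad l=\max\{v:c_v+\kappa_+>\max(c_1-\kappa_-,c_2)\}.
$$
Let $z=1$ if $c_1-\kappa_->c_2$, and $z=2$ otherwise. Then $1\le k\le l\le n$ and $l\ge z$. The rule is:

- If $B\ne1$, output $A$ when $A\le k$, and output $1$ otherwise.
- If $B=1$, output $A$ when $A\le l$, and output $z$ otherwise.

Among the $N$ states, token $1$ is output in $(n-1)+(n-k)(n-2)$ states with $B\ne1$. Each token in $\{2,\dots,k\}$ is output as $A$ in $n-1$ states, and each token in $\{k+1,\dots,l\}$ is output as $A$ in one state. The remaining $n-l$ states output $z$. Moreover,
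$$
N\,\mathbb P(V=A)=k(n-1)+l-k,\qquad N\,\mathbb P(V=B)=(n-l)\mathbf 1\{z=1\}.
$$

*Reduction to six rules.* Split the rules into three families:

1. $z=1$ and $1\le k\le l\le n$;
2. $z=2$, $k=1$ and $2\le l\le n$;
3. $z=2$ and $2\le k\le l\le n$.

In each family, $x$ and $y$ are affine in $(k,l)$. The entropy is an affine function plus at most two terms $-\rho\log\rho$, with $\rho$ affine and nonnegative. So the slack in (12) extends to a concave function on the corresponding triangle or segment. It suffices to check the corners.

The corner $(k,l)=(1,1)$ is a constant rule, with $H(V)=x=y=0$. At all other corners $y=1/n$, so the right side of (12) equals $h(t)+\kappa_+(x-1/n)$. When $l=n$, the value of $z$ is irrelevant. The five remaining cases are:

| $(k,l)$ | $H(V)$ | $x-1/n$ | Right side of (12) |
|---|---|---|---|
| $(1,2)$, $z=2$ | $h(1/n)$ | $-u$ | $h(1/n)$ |
| $(2,2)$, $z=2$ | $h(t)$ | $0$ | $h(t)$ |
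| $(1,n)$ | $h(1/n)+\frac1n\log(n-1)$ | $0$ | $h(1/n)+u\kappa_+$ |
| $(2,n)$ | at least $h(t)+u\log(2n-3)$ | $u$ | $h(t)+u\kappa_+$ |
| $(n,n)$ | $\log n=h(1/n)+\frac{n-1}{n}\log(n-1)$ | $\frac{n-2}{n}$ | $h(1/n)+\frac{n-2}{n-1}\kappa_+$ |

For the fourth row, $\mathbb P(V\ne1)=t$, and given $V\ne1$ each of the tokens $3,\dots,n$ has probability $1/(2n-3)$.

The first two rows are equalities. The last three follow from (13), together with $u\le1/n$, $2n-3\ge n-1$ and $\frac{n-2}{n-1}\le\frac{n-1}{n}$ respectively. ∎

## C Proof of Theorem 4.4

Put $\ell=\log(1/\alpha)$.

**Upper bound.** Use the optimal design of Theorem 4.3(a) with independent seeds. Stop when $\sum_{j\le t}\log e(V_j,S_j)\ge\ell$. Universal validity and Ville's inequality give level $\alpha$.

Under watermarking, the increments are almost surely bounded and have conditional mean at least $C$. Let $\bar\ell=\log\max e$. Optional stopping gives
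$$
C\,\mathbb E[\tau\wedge N]\le\ell+\bar\ell\qquad\text{for every integer }N.
$$
Letting $N\to\infty$ proves the bound. The same argument applies to (4), with drift at least $\Psi$.

**Lower bound.** Let $q^t=q_{\Xi_t}$, where the $\Xi_t$ are i.i.d. with law $\lambda^*$ and independent of the key and the generator's randomness. We may assume $\mathbb E\tau<\infty$. Take $m$ and $\psi_i$ from Lemma B.1 for $\lambda^*$, and choose $b>0$ with $|\psi_i|\le b$ for all $i$.

By distortion-freeness, the pairs $(\Xi_t,V_t)$ are i.i.d., with $V_t\sim q_{\Xi_t}$ given $\Xi_t$. So
$$
M_t=\sum_{j\le t}\psi_{\Xi_j}(V_j)
$$
is a centered random walk with steps bounded by $b$.

Because the generator is online, $\Xi_t$ is independent of $\mathcal F_{t-1}$. Lemma B.1, applied conditionally, gives
$$
D\big(\operatorname{law}(V_t\mid\mathcal F_{t-1})\,\|\,m\big)\le C+\mathbb E[\psi_{\Xi_t}(V_t)\mid\mathcal F_{t-1}].\tag{14}
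$$
Let $\mathbb P_0$ be the null under which the tokens are i.i.d. from $m\in\mathcal Q$ and independent of the key. Multiply (14) by the $\mathcal F_{t-1}$-measurable indicator $\mathbf 1\{\tau\ge t\}$, sum over $t\le N$, and take expectations. By the chain rule,
$$
D\big(\mathbb P|_{\mathcal F_{\tau\wedge N}}\,\|\,\mathbb P_0|_{\mathcal F_{\tau\wedge N}}\big)\le C\,\mathbb E[\tau\wedge N]+\mathbb EM_{\tau\wedge N}.
$$
By data processing, the left side is at least $\mathbb P(\tau\le N)\,\ell-h(\mathbb P(\tau\le N))$. Since $|M_{\tau\wedge N}|\le b\tau$, letting $N\to\infty$ gives
$$
\ell\le C\,\mathbb E\tau+\mathbb EM_\tau.\tag{15}
$$

With fresh seeds, $M$ is a martingale and $\tau$ is a stopping time for the filtration $\sigma(\Xi_j,S_j,V_j:j\le t)$. Hence $\mathbb EM_\tau=0$, and $\mathbb E\tau\ge\ell/C$.

For a general key, $\tau$ need not be a stopping time for any filtration in which $M$ is a martingale. We use a pathwise bound instead. Fix $\gamma>0$. By Hoeffding's lemma, $\exp\big(2\gamma(M_t-\gamma t)/b^2\big)$ is a supermartingale in the natural filtration of $M$. Ville's inequality gives
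$$
\mathbb P\Big(\sup_{t\ge0}(M_t-\gamma t)>x\Big)\le\exp(-2\gamma x/b^2),\qquad x>0 .
$$
Integrating, $\mathbb EM_\tau\le\gamma\,\mathbb E\tau+b^2/(2\gamma)$. Optimizing over $\gamma$ turns (15) into
$$
\ell\le C\,\mathbb E\tau+b\sqrt{2\,\mathbb E\tau}.
$$
Either $\mathbb E\tau\ge\ell/C$, or the last term is at most $b\sqrt{2\ell/C}$. In both cases the claim holds with $c_1=\sqrt2\,b/C^{3/2}$. ∎

## D Useful Claims

**Lemma D.1** (Information bound). *If $Q(\Xi)\in\mathcal Q$ almost surely, then $C\le\sup I(V;S)$, where the supremum is over pairs admissible for $Q$.*

*Proof.* Fix a valid design $(\mu,e)$ and a coupling $w_\xi\in\Pi(Q(\xi),\mu)$ for each state $\xi$. Drawing $(V,S)\sim w_\Xi$ gives an admissible pair. The law $m=\mathbb EQ$ of $V$ lies in $\mathcal Q$. Writing $P(v\mid s)$ for the conditional law of $V$, Jensen's inequality gives
$$
\mathbb E\log e(V,S)-I(V;S)=\mathbb E\log\frac{e(V,S)\,m_V}{P(V\mid S)}\le\log\mathbb E_{m\otimes\mu}\,e\le0 .
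$$
Now optimize each $w_\xi$. The worst-case growth of the design is at most its average growth over $\Xi$. ∎

**Lemma D.2** (Greedy rules suffice). *Consider finitely many options $o$, each with a token $v(o)$ and a reward $g(o,\Xi)\in\mathbb R\cup\{-\infty\}$. Suppose some reward is finite in every state, and let $\mathcal C\subseteq\mathbb R^n$ be dense. The infimum of $H(v(O))-\mathbb Eg(O,\Xi)$ over all randomized choices $O$ equals its infimum over the rules*
$$
O^c=\arg\max_o\{c_{v(o)}+g(o,\Xi)\},\qquad c\in\mathcal C,
$$
*with ties broken in a fixed order.*

*Proof.* Put $\sigma_v=\exp(c_v)/\sum_w\exp(c_w)$. For any choice $O$, Gibbs' inequality and the definition of $O^c$ give
$$
H(v(O^c))-\mathbb Eg(O^c,\Xi)\le\mathbb E\big[-\log\sigma_{v(O^c)}-g(O^c,\Xi)\big]\le\mathbb E\big[-\log\sigma_{v(O)}-g(O,\Xi)\big].
$$
The vectors $\sigma$ with $c\in\mathcal C$ are dense in the simplex. Let $\sigma$ tend to the law of $v(O)$. ∎

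**Lemma D.3.** *For $x\in[0,1]$ and $y>0$, $h(x)\le x\log(1/y)+y$.*

*Proof.* The case $x=0$ is clear. For $x>0$,
$$
h(x)\le x\log\frac1x+x=x\log\frac1y+x\Big(1+\log\frac yx\Big)\le x\log\frac1y+y .\qquad∎
$$
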